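# Exact Optimization and Quantifiers from a Black-Box SMT Solver for Pfaffian Arithmetic with Exponentiation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SYMBA algorithm of Li, Albarghouthi, Kincaid, Gurfinkel and Chechik optimizes linear objectives with an unmodified SMT solver. In doing so it settles a quantified question, unboundedness, through quantifier-free queries. Its authors leave non-linear objectives open. With transcendental functions the difficulty is substantial: a supremum may be approached only at infinity, and quantifiers cannot be eliminated.

We show that quantifier-free queries still suffice, for optimization and for every other first-order question. Extend real arithmetic by a Pfaffian chain of everywhere-defined functions that includes exp. Such a chain may also contain arctan, softplus and the error function. Given a solver that decides quantifier-free satisfiability in this language, our deterministic algorithm, HORIZON, decides all its first-order sentences. Apart from the time spent inside the solver, it takes singly exponential time for any fixed number of quantifier alternations, and doubly exponential time in general. In particular, unboundedness, attainment and exact comparison of optimal values take singly exponential time for quantifier-free constraints. Without the time bounds, the result holds for every o-minimal expansion of the real exponential field by finitely many total analytic functions satisfying a polynomial system of first-order differential equations. The result is a reduction: we do not construct the solver.

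**Categories and Subject Descriptors** G.1.6 [*Optimization*]: Global optimization; F.4.1 [*Mathematical Logic*]: Mechanical theorem proving

**Keywords** optimization modulo theories; transcendental functions; Pfaffian functions; o-minimality; decision procedures

## 1. Introduction

An SMT solver answers existential questions, and optimization asks for more. To say that an objective $t$ is unbounded on a formula $\varphi$ is to assert $\forall b\,\exists x\,(\varphi\wedge t>b)$. To say that its supremum is attained takes the opposite alternation. Li et al. [18] showed that for linear real arithmetic this gap can be closed from outside the solver. Their algorithm, SYMBA, declares $t$ unbounded once it can increase $t$ and the solver reports that no further boundary of $\varphi$ lies ahead.

They name non-linear cost functions as a direction for future work. For polynomials, quantifier elimination gives an exact method [20]. However, costs that involve decay, likelihoods or neural activations are transcendental, and solvers for such constraints are under active development [7, 13]. Suppose that this effort succeeded completely. Would a perfect quantifier-free solver be enough to optimize?

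For exp alone, the answer is yes, by a proof search that comes with no time bound [19]. That argument rests on *model completeness*, the fact that every formula is equivalent to an existential one [25]. This property is not expected to hold for general Pfaffian functions [6]. Oracle algorithms with time bounds are known for Pfaffian functions restricted to a compact cube [10], which excludes the behaviour at infinity that unboundedness is about.

In this paper we remove both limitations. A *signature* is a finite list of total real analytic functions, including exp, whose partial derivatives are given rational polynomials in the variables and the functions themselves. It is *Pfaffian* if this system is triangular, and *tame* if the resulting structure is o-minimal. Every Pfaffian signature is tame [26].

**Main Theorem.** *Fix a tame signature and a solver that decides the satisfiability of its quantifier-free formulas.*

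1. *HORIZON decides every first-order sentence of the signature, using only yes/no answers from the solver.*
2. *Suppose that the signature is Pfaffian. Consider a prenex sentence of length $L$ with quantifier blocks of sizes $n_1,\dots,n_\omega$ and $m$ atoms, each of degree at most $d$ and with at most $q$ function applications. The running time outside the solver is*
$$L^{O(1)}(2md)^{O(W^3)},\qquad W=(q+1)\prod_{i=1}^{\omega}(Cn_i),$$
*where $C$ and the implied constants depend only on the signature.*

The bound is $2^{L^{O(1)}}$ for fixed $\omega$ and $2^{2^{O(L)}}$ in general. It is polynomial in $L$ and $d$ when $q$ and the number of variables are fixed. It thus has the shape of Renegar's bound for polynomial arithmetic [20], with a larger exponent.

The theorem uses no conjecture. The existence of a complete solver is a separate matter: even for exp, it is known only under hypotheses such as Schanuel's conjecture [19]. With a sound solver that may give up, any answer that HORIZON returns is still correct.

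**Applications** Under the hypotheses of the theorem, we obtain the following.

- *Exact optimization:* We can tell whether a supremum is infinite, finite and attained, or finite and not attained. We can also compare two suprema exactly.
- *Invariant generation:* The same operations apply to best abstract transformers and to strongest inductive invariants in a template domain. Both the templates and the program may be transcendental.
- *Tarski's decision problem:* The full theory of a tame signature is decidable if and only if its existential theory is.

**Deciding Sentences with HORIZON** The algorithm first compiles a sentence into a continuous function $h(\rho)$, built from maxima and minima over compact cubes. As $\rho\to\infty$, this function tends to $1$ if the sentence is true and to $-1$ if it is false. Although $h$ is not smooth, each of its values is a critical value of one of finitely many explicit analytic terms. The solver can therefore list a finite set of boundaries that contains every point where $h$ meets a suitable level. As in SYMBA, an unsatisfiable query tells us that no boundary remains. A single evaluation of $h$ past the last boundary then gives the answer.

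**Contributions** Our contributions are:

- An explicit representation of the truth value of any formula as a one-parameter limit of compact min-max expressions (Thm. 1).
- A black-box decision procedure for all tame signatures (Thms. 2 and 3), with the time bound above in the Pfaffian case (Thm. 4).
- A procedure for exact optimization relative to the same solver (Cor. 1 and Prop. 1).

**Organization** Sec. 2 illustrates the two main ideas. Sec. 3 defines HORIZON and proves it correct. Sec. 4 gives its solver interface, its cost and its use for optimization. Secs. 5 and 6 discuss related work and open questions. The appendix proves a growth lemma.

## 2. HORIZON by Example

We write $\exp_N$ for the $N$-fold iterate of exp.

### 2.1 An Example at Infinity

Consider maximizing
$$-\exp(-x)\ \text{ on }\ x\ge3,\qquad\text{and}\qquad y\ \text{ on }\ x\ge3\wedge\exp_2(y)=x.$$
In both problems the objective increases with $x$ forever, meeting neither a new boundary nor a stationary point. Yet the first supremum is $0$ and the second is $\infty$. Thus the linear test for unboundedness is unsound here.

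In the second problem, a model of value $\rho$ is found at distance about $\exp_2(\rho)$. We will show that thresholds of this kind are eventually at most $\exp_N(\rho)$, where $N$ can be read off the syntax. Unboundedness then becomes a question about growing compact sets: for all large $\rho$, is there a model of value at least $\rho$ within distance $\exp_N(\rho)$?

We have no estimate of how large $\rho$ must be, and we need none. The solver finds a point on the $\rho$-axis after which the answer cannot change.

### 2.2 An Example with a Corner

Consider
$$v=\max_{x\in[-1,1]}\min(e^x,\;2-x).$$
The maximum occurs at the corner where $e^x=2-x$, and neither branch is stationary there. Now mix the two branches:
$$G(x,\lambda)=(1-\lambda)e^x+\lambda(2-x).$$
At the corner, with $\lambda=e^x/(1+e^x)$, both partial derivatives of $G$ vanish and $G=v$. So $v$ is a critical value of a term, and being a critical point is a quantifier-free condition.

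This mixing can be repeated at every level of a nested expression. The critical sets may become highly degenerate, but the set of critical *values* stays finite. We therefore need no genericity assumption and no stratification.

## 3. HORIZON: The Decision Algorithm

### 3.1 Definitions

**Signatures** A *signature* is a list $\mathcal F=(f_1,\dots,f_r)$ of real analytic functions $\mathbb R^a\to\mathbb R$, with $f_1(x)=\exp(x_1)$, together with polynomials $P_{ij}$ over $\mathbb Q$ such that
$$\frac{\partial f_j}{\partial x_i}=P_{ij}(x,f_1(x),\dots,f_r(x)).\tag{1}$$
Functions may ignore some or all of their arguments. The signature is *Pfaffian* if $P_{ij}$ does not involve $f_{j+1},\dots,f_r$.

*Definable* means first-order definable in $(\mathbb R,+,\cdot,<,\mathcal F)$ with real parameters. The signature is *tame* if this structure is o-minimal, that is, if every definable subset of $\mathbb R$ is a finite union of points and intervals. Wilkie [26] proved that Pfaffian signatures are tame. We fix a tame signature throughout.

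For example, a Pfaffian signature may contain any of the pairs
$$\big((1+x^2)^{-1},\ \arctan x\big),\qquad\big((1+e^{-x})^{-1},\ \log(1+e^x)\big),\qquad\Big(e^{-x^2},\ \int_0^xe^{-s^2}ds\Big).$$
Division, roots and logarithms can be expressed with extra variables. So can the sine on a bounded interval, given arctan.

**Terms and Formulas** Terms are built from variables, rational constants, $+,-,\times$ and the $f_j$. They are stored with common subterms shared. An *application* is a subterm of the form $f_j(\dots)$, and equal applications are counted once. The *degree* of a term is the largest formal degree of any of its subterms, where variables and applications have degree one. Atoms have the form $p\ge0$ for a term $p$. Formulas are built from atoms by $\neg$, $\vee$ and $\exists$, with the usual abbreviations.

Let $G$ be a term, possibly with some variables set to real parameters. Suppose that $v$ variables remain and that $G$ has $q$ applications. Let $\mathcal A_G$ be the $\mathbb R$-algebra of functions on $\mathbb R^v$ generated by the variables and by all $f_j(\bar p)$, where $j\le r$ and $\bar p$ is the argument tuple of an application in $G$. This algebra contains $G$ and has at most $v+rq$ generators. By (1) and the chain rule, it is closed under partial derivatives.

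**Facts about Tame Signatures** We use the following standard consequences of o-minimality [23].

- Every definable set is a finite disjoint union of $C^1$ cells, which are connected $C^1$ manifolds. The domain of a definable function has such a decomposition with the function $C^1$ on each cell.
- Every definable family of non-empty sets has a definable choice function.
- A definable function of one variable is $C^1$ outside a finite set. It has one-sided limits in $\mathbb R\cup\{\pm\infty\}$, including at infinity.
- The germs at $+\infty$ of definable functions form an ordered field $\mathcal H$, which is closed under differentiation.

**Games** Let $I=[-1,1]$. A *game* is an expression of the form
$$h::=G\ \mid\ -h\ \mid\ \max(h_1,h_2)\ \mid\ \max_{y\in I^n}h,$$
where $G$ is a term. Minima are abbreviations. A game denotes a continuous definable function of its free variables. Substituting terms for free variables gives another game.

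**Generators** Let $\kappa(u)=u\exp((1-u^2)/2)$, applied coordinatewise to vectors. Then $\kappa(\mathbb R)=\kappa(I)=I$.

Each game $h(x)$ has a finite set $\mathrm{Gen}(h)$ of *generators*. These are terms $G(x,z)$ with *auxiliary variables* $z$. A term is its own generator, with no auxiliary variables. We put
$$\mathrm{Gen}(-h)=\{-G:G\in\mathrm{Gen}(h)\},\qquad\mathrm{Gen}(\max(h_1,h_2))=\mathrm{Gen}(h_1)\cup\mathrm{Gen}(h_2).$$
The generators of $\max_{y\in I^n}h(x,y)$ are the terms
$$\Big(1-\sum_{i=1}^n\lambda_i\Big)G_0(x,\kappa(u),z_0)+\sum_{i=1}^n\lambda_i\,G_i(x,\kappa(u),z_i),\tag{2}$$
for all $G_0,\dots,G_n\in\mathrm{Gen}(h)$. Their auxiliary variables are the fresh, disjoint tuples $u,\lambda,z_0,\dots,z_n$.

The *weight* of a generator is its number of auxiliary variables plus its number of applications. Forming generators commutes with substitution for free variables.

**Critical Values and Boundaries** For a term $G(y,z)$ with real parameters and a number $c$, define
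$$\mathrm{CV}(G)=\{G(y,z):\nabla_{y,z}G(y,z)=0\},$$
$$\mathrm{Bd}(G,c)=\{y:\exists z\;G(y,z)=c\wedge\nabla_zG(y,z)=0\}.$$
For a game $h(y)$ whose other free variables have been set to real numbers, $\mathrm{CV}(h)$ and $\mathrm{Bd}(h,c)$ are the unions of these sets over $\mathrm{Gen}(h)$. The tuple $y$ may be empty, in which case we call $h$ *closed*.

### 3.2 HORIZON Formalized

**Compilation** We translate each formula $\theta(x)$ into a game $h_\theta(x,\rho)$:
$$h_{p\ge0}=\max(-1,\min(1,\rho^2p+\rho)),\qquad h_{\neg\theta}=-h_\theta,\qquad h_{\theta\vee\theta'}=\max(h_\theta,h_{\theta'}).$$
For a block $\exists y\,\theta(x,y)$ of $n$ variables, first form
$$g(x,\rho,R)=\max_{y\in I^n}\ \min_{s\in I}\ h_\theta(x,\ \rho y,\ \rho+Rs^2).\tag{3}$$
Let $w$ be the largest weight of a generator of $g$, and set
$$h_{\exists y\,\theta}(x,\rho)=g(x,\rho,\exp_N(\rho)),\qquad N=2rw+5.\tag{4}$$
Informally, one player picks a witness of size at most $\rho$. The opponent then tests it at any precision between $\rho$ and $\rho+\exp_N(\rho)$.

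**Search** The rest of the algorithm manipulates exact real constants through three operations:

1. evaluating a term at constants;
2. comparing two constants;
3. LIST, which returns in increasing order the elements of a finite set of reals defined by an existential formula over the constants.

Sec. 4.1 implements all three with yes/no solver calls. Fig. 1 gives the algorithm.

```
function CUT(h(y), a, b)                        ▷ one free variable; a < b
    V ← LIST(CV(h))
    c ← midpoint of a and the least element of V ∪ {b} above a
    return (c, LIST(Bd(h, c)))

function VALUE(h)                               ▷ h is closed
    if h is a term: evaluate it and return the result
    if h is a negation or a binary max: recurse, combine and return
    ▷ otherwise h = max over (y1,…,yn) ∈ I^n of h0
    h'(y1) ← max over (y2,…,yn) ∈ I^(n−1) of h0     ▷ h0 itself if n = 1
    v1 < … < vk ← LIST(CV(h))
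    for j = 1, …, k−1:
        (c, Δ) ← CUT(h', vj, v(j+1))
        S ← midpoints of consecutive elements of (Δ ∩ I) ∪ {−1, 1}
        if VALUE(h'(b)) < c for all b ∈ S: return vj
    return vk

function HORIZON(θ)                             ▷ θ is a sentence
    (c, Δ) ← CUT(hθ(ρ), −1, 1)
    ρ0 ← 1 + max(Δ ∪ {0})
    return (VALUE(hθ(ρ0)) > c)
```

**Figure 1.** The search performed by HORIZON.

### 3.3 Soundness

We first show that the generators account for every value of a game.

**Lemma 1.** *For every game $h$ and every real tuple $x$, there are $G\in\mathrm{Gen}(h)$ and a tuple $z$ with entries in $I$ such that $\nabla_zG(x,z)=0$ and $G(x,z)=h(x)$.*

*Proof.* We use induction on $h$. Only the case $h=\max_{y\in I^n}h_0$ needs an argument. Fix $x$, and write
$$\tilde h(u)=h_0(x,\kappa(u)),\qquad\tilde G(u,z)=G(x,\kappa(u),z)\quad(G\in\mathrm{Gen}(h_0)).$$
The maximum of $\tilde h$ over all of $\mathbb R^n$ equals $h(x)$, and it is attained at some $u^*\in I^n$.

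Call $(G,z)$ *active at $u$* if $z$ has entries in $I$, $\nabla_z\tilde G(u,z)=0$ and $\tilde G(u,z)=\tilde h(u)$. By induction, every $u$ has an active pair. Hence
$$A=\{\nabla_u\tilde G(u^*,z):(G,z)\text{ is active at }u^*\}$$
is non-empty and compact.

We claim that $0$ lies in the convex hull of $A$. Otherwise some vector $e$ has $e\cdot a>0$ for all $a\in A$. By o-minimality and definable choice, there are a single $G$ and a $C^1$ curve $z(\tau)$ on an interval $(0,\varepsilon)$ such that $(G,z(\tau))$ is active at $u^*+\tau e$. The curve is bounded and definable, so it has a limit $z^*$ as $\tau\to0^+$. By continuity, $(G,z^*)$ is active at $u^*$.

Since $\nabla_z\tilde G$ vanishes along the curve,
$$\frac d{d\tau}\tilde h(u^*+\tau e)=e\cdot\nabla_u\tilde G(u^*+\tau e,z(\tau)).$$
The right side tends to a positive number as $\tau\to0^+$. Thus $\tilde h(u^*+\tau e)>\tilde h(u^*)$ for small $\tau>0$, a contradiction.

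By Carathéodory's theorem, there are pairs $(G_i,z_i)$ active at $u^*$ and numbers $\lambda_i\ge0$, for $0\le i\le n$, with
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\nabla_u\tilde G_i(u^*,z_i)=0.$$
Consider the corresponding generator (2) at this point. Its $u$-gradient vanishes by the last equation. Its $z_i$-gradients vanish because the pairs are active. Its derivative in $\lambda_i$ is $\tilde G_i-\tilde G_0=0$. Finally, its value is $\tilde h(u^*)=h(x)$. □

Two consequences will be used repeatedly:
$$h\in\mathrm{CV}(h)\ \text{ if $h$ is closed},\qquad\qquad h(y)=c\ \Rightarrow\ y\in\mathrm{Bd}(h,c).\tag{5}$$

The next lemma is the o-minimal form of Sard's theorem.

**Lemma 2.** *Let $G(y,z)$ be a term with real parameters. Then $\mathrm{CV}(G)$ is finite. If $c\notin\mathrm{CV}(G)$, then $\mathrm{Bd}(G,c)$ has empty interior.*

*Proof.* The critical set of $G$ is a finite union of connected $C^1$ cells, and $G$ is constant on each.

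Suppose that $\mathrm{Bd}(G,c)$ contains a non-empty open set. Choose witnesses $z(y)$ definably, and shrink the open set so that $z(y)$ is $C^1$. Differentiating $G(y,z(y))=c$ and using $\nabla_zG=0$ gives $\nabla_yG=0$. Hence $c\in\mathrm{CV}(G)$. □

The tower in (4) is justified by a growth bound. What matters is that its height does not depend on the real parameters.

**Lemma 3.** *Let $G(\rho,R,z)$ be a term with real parameters, and suppose that $\mathcal A_G$ is generated by $k$ elements. Let $P\in\mathcal A_G$ be such that*
$$\Gamma=\{(\rho,R):\exists z\;P(\rho,R,z)=0\}$$
*has empty interior. If $\gamma$ is definable and $(\rho,\gamma(\rho))\in\Gamma$ for all large $\rho$, then $\gamma(\rho)\le\exp_{2k+1}(\rho)$ for all large $\rho$.*

*Proof.* See the appendix. □

**Theorem 1 (Soundness of compilation).** *For every formula $\theta(x)$ of a tame signature, the game $h_\theta$ takes values in $I$. For every real tuple $x$,*
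$$\lim_{\rho\to\infty}h_\theta(x,\rho)=\begin{cases}1&\text{if }\theta(x)\text{ is true},\\-1&\text{otherwise.}\end{cases}$$

*Proof.* The range is clear from the construction. For the limit we use induction on $\theta$. The term $\rho^2p+\rho$ tends to $+\infty$ if $p\ge0$ and to $-\infty$ if $p<0$, which handles atoms. Negation and disjunction are immediate.

Consider $\exists y\,\theta(x,y)$. Fix $x$ and omit it from the notation. For $R\ge0$, equation (3) reads
$$g(\rho,R)=\max_{y\in I^n}\ \min_{\sigma\in[\rho,\rho+R]}h_\theta(\rho y,\sigma),$$
which is non-increasing in $R$. Let $H(\rho)=g(\rho,\exp_N(\rho))$.

*Case 1: $\theta(y_0)$ holds for some $y_0$.* For $\rho>\|y_0\|_\infty$ we have
$$1\ge H(\rho)\ge\inf_{\sigma\ge\rho}h_\theta(y_0,\sigma).$$
The right side tends to $1$ by induction.

*Case 2: $\theta(y)$ fails for every $y$.* By Lemma 2, the set $\mathrm{CV}(g)$ is finite. It therefore suffices to prove that, for each $c\in(-1,1)\setminus\mathrm{CV}(g)$, we have $H(\rho)\le c$ for all large $\rho$.

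Fix $\rho>0$. By induction, each $y\in I^n$ has some $\sigma_y\ge\rho$ with $h_\theta(\rho y,\sigma_y)<c$. The same $\sigma_y$ works in a neighbourhood of $y$. Finitely many of these neighbourhoods cover $I^n$, so $g(\rho,R)<c$ for some $R\ge0$. Thus
$$\gamma(\rho)=\min\{R\ge0:g(\rho,R)\le c\}$$
exists and is definable. By monotonicity of $g$, we need only show that $\gamma\le\exp_N$ eventually.

This is clear if $\gamma$ is eventually zero. Otherwise $\gamma$ is eventually positive, and then $g(\rho,\gamma(\rho))=c$ by continuity. By (5) and o-minimality, a single $G\in\mathrm{Gen}(g)$ satisfies
$$(\rho,\gamma(\rho))\in\mathrm{Bd}(G,c)\quad\text{for all large }\rho.$$
The set $\mathrm{Bd}(G,c)$ has empty interior by Lemma 2. It is the projection of the zero set of
$$P=(G-c)^2+\|\nabla_zG\|^2\in\mathcal A_G.$$
The algebra $\mathcal A_G$ has at most $2+rw$ generators, whatever the values of $x$ and $c$. Lemma 3 gives $\gamma\le\exp_{2rw+5}=\exp_N$ eventually. □

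**Theorem 2 (Soundness of HORIZON).** *Whenever VALUE returns, it returns the value of its argument. Whenever HORIZON returns, it returns the truth value of its argument.*

*Proof.* If CUT$(h,a,b)$ returns $(c,\Delta)$, then $a<c<b$. By (5) and continuity, $h-c$ has constant non-zero sign on every interval disjoint from $\Delta$.

For VALUE we use induction on the recursion. In the block case, the true value $v=\max_Ih'$ is one of $v_1,\dots,v_k$, by (5). If $v\le v_j$, the test in iteration $j$ succeeds. Conversely, suppose that it succeeds. Then $h'<c$ on each open interval between consecutive points of $(\Delta\cap I)\cup\{-1,1\}$. By continuity $v\le c<v_{j+1}$, and so $v\le v_j$. The first successful iteration therefore returns $v$. If none succeeds, then $v=v_k$.

In HORIZON, $h_\theta-c$ has constant non-zero sign on $[\rho_0,\infty)$, and $-1<c<1$. By Thm. 1, this sign is positive exactly when $\theta$ is true. □

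### 3.4 Termination

**Theorem 3.** *For a tame signature and a solver that decides its quantifier-free formulas, HORIZON terminates on every sentence.*

*Proof.* LIST is applied to two kinds of sets. Those of the form $\mathrm{CV}(h)$ are finite by Lemma 2. Those of the form $\mathrm{Bd}(h,c)\subseteq\mathbb R$ have $c\notin\mathrm{CV}(h)$, so they have empty interior and are finite by o-minimality. Hence every call to LIST terminates and every loop is finite.

Each recursive call of VALUE removes a bound variable, a negation or a binary maximum. So the recursion has finite depth. □

Thms. 2 and 3 prove part 1 of the Main Theorem.

## 4. Implementation and Complexity

This section is theoretical, and we report no experiments.

### 4.1 Implementation

We never evaluate a function numerically, and we never ask the solver for a model. Instead we maintain a satisfiable quantifier-free *context* $\Phi$, initially true. A *constant* is a variable that has the same value in all models of $\Phi$.

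To evaluate a term $p$ at constants, we conjoin $c=p$ for a fresh variable $c$. To compare constants $c$ and $c'$, we ask whether $\Phi\wedge c<c'$ is satisfiable.

To list a finite set $S=\{u:\exists z\,\psi(u,z)\}$, we submit
$$\Phi\ \wedge\ u_1<\dots<u_j\ \wedge\ \bigwedge_{i\le j}\psi(u_i,z_i)$$
for $j=1,2,\dots$, with fresh $u_i$ and $z_i$. The first unsatisfiable query has $j=|S|+1$. The preceding formula, or $\Phi$ itself if $S$ is empty, becomes the new context. In it, each $u_i$ is forced to be the $i$-th element of $S$, so it is a constant.

The formulas defining $\mathrm{CV}(h)$ and $\mathrm{Bd}(h,c)$ are disjunctions over $\mathrm{Gen}(h)$. Their gradients are computed symbolically from (1), in time polynomial in the size of each generator.

### 4.2 Complexity

Assume now that $\mathcal F$ is Pfaffian. We use the following theorem of Khovanskii [17]; see also [11, Cor. 3.3]. Take a Pfaffian chain of length $\ell$ on $\mathbb R^v$ whose differential equations have degree at most $\alpha\ge1$. Take any finite set of real polynomials of degree at most $\beta\ge1$ in the variables and the chain. Their common zero set has at most
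$$2^{O(\ell^2)}\big(v(\alpha+\beta)\big)^{O(v+\ell)}\tag{6}$$
connected components. The bound does not depend on the coefficients.

Say that a game has *type* $(M,w,D)$, where $M,w,D\ge1$, if it and each of its subgames have at most $M$ generators, each of weight at most $w$ and degree at most $D$. Games obtained by shortening a block, such as $h'$ in Fig. 1, count as subgames. Setting variables to real constants preserves the type.

**Lemma 4.** *For a game of type $(M,w,D)$ over a Pfaffian signature, every list computed in Fig. 1 has at most $M\,2^{O(w^2)}D^{O(w)}$ elements.*

*Proof.* Fix a generator $G$. Once the constants are substituted, it has at most $w+1$ variables.

Order the functions $f_j(\bar p)$ in $\mathcal A_G$ so that inner applications come first, and then by $j$. They form a Pfaffian chain of length at most $rw$. By the chain rule, each successive application raises the degree of the differential equations by $O(D)$. So the chain, $G$ and the partial derivatives of $G$ all have degree $O(wD)$.

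By (6), the critical set of $G$ and the set $\{G=c,\nabla_zG=0\}$ each have at most $2^{O(w^2)}D^{O(w)}$ components. The sets being listed are finite continuous images of these sets. Each component therefore contributes one element. Summing over the generators gives the claim. □

**Theorem 4.** *For a Pfaffian signature, HORIZON satisfies the time bound in part 2 of the Main Theorem.*

*Proof.* We count atoms with repetition and take $m,d\ge1$. The game of the quantifier-free part has type $(3m,q+1,d+2)$.

By (2), maximizing or minimizing over $n$ variables changes a type as follows:
$$(M,w,D)\ \mapsto\ (M^{n+1},\ (n+1)w+3n,\ 2D+1).$$
The term $3n$ accounts for $u$, $\lambda$ and the exponentials in $\kappa(u)$.

Suppose that $h_\theta$ has type $(M,w,D)$. The substitutions in (3) at most triple the degree and add no applications. Hence $g$ has type
$$(M^{2(n+1)},\ w',\ 15D),\qquad w'=8(n+1)w.$$
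The substitution in (4) adds at most $2rw'+5$ applications and does not raise the degree. The resulting weight is at most $(2r+6)w'$. Negation does not change the type, so universal blocks obey the same bounds.

Let $C=16(2r+6)$. Each block of size $n_i$ multiplies $\log M$, $w$ and $D$ by at most $Cn_i$. The final game therefore has type
$$\big((3m)^W,\ W,\ 3dW\big).$$
Its generators have size polynomial in $L$ and $W$, and it has $\nu=\sum_i(n_i+1)\le W$ bound variables. By Lemma 4, every list has at most $B=(2md)^{O(W^2)}$ elements. This bound holds at every depth of the recursion, because (6) is independent of the constants.

A block call of VALUE makes at most $(B+1)^2$ recursive calls, each with one fewer bound variable. Since the sentence is prenex, binary maxima occur only below all the blocks, and that part of the game costs $(LW)^{O(1)}$ operations to evaluate. The total number of operations on constants is thus $(LW)^{O(1)}(B+1)^{O(\nu+1)}$.

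Each operation makes at most $B+1$ solver calls. It lengthens the context by at most $(3m)^W(BLW)^{O(1)}$ symbols. So the time to construct and write all the queries is $L^{O(1)}(2md)^{O(W^3)}$. □

### 4.3 Optimization

Let $\mathsf{opt}_t(\varphi)\in\mathbb R\cup\{\pm\infty\}$ be the supremum of a term $t$ over the models of $\varphi$.

**Corollary 1.** *Given a tame signature and a solver that decides its quantifier-free formulas, one can decide whether $\mathsf{opt}_t(\varphi)$ is $-\infty$, is $+\infty$, or is attained. One can also compare it exactly with a rational number or with another optimal value. If the signature is Pfaffian and the constraints are prenex with a fixed number of blocks, each task takes singly exponential time outside the solver.*

*Proof.* Apply the Main Theorem to prenex forms of the following sentences.

| Property | Sentence |
|---|---|
| $\mathsf{opt}_t(\varphi)>-\infty$ | $\exists x\,\varphi(x)$ |
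| $\mathsf{opt}_t(\varphi)=+\infty$ | $\forall b\,\exists x\,(\varphi(x)\wedge t(x)>b)$ |
| attainment | $\exists x\,\big(\varphi(x)\wedge\forall x'\,(\varphi(x')\Rightarrow t(x')\le t(x))\big)$ |
| $\mathsf{opt}_t(\varphi)\le\mathsf{opt}_{t'}(\varphi')$ | $\forall b\,\big(\exists x\,(\varphi(x)\wedge t(x)>b)\Rightarrow\exists x'\,(\varphi'(x')\wedge t'(x')>b)\big)$ |

A rational number is the optimal value of a constant objective. □

Bisection now approximates a finite optimum to any precision. Applying the corollary to each template gives the best abstract transformer considered in [18].

Inductive invariants are handled in the same way. For quantifier-free initial conditions and transitions, the statement that $\bigwedge_it_i\le k_i$ contains the initial states and is inductive is a universal formula in $k$. Extra variables can mark the bounds that equal $+\infty$. Minimizing each $k_i$ subject to this formula gives the strongest inductive invariant in the domain, since such invariants are closed under intersection.

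SYMBA also returns optimal assignments. We can make the solver produce one, although we prove no time bound for this step. The existence argument adapts Wilkie's desingularization method [25].

**Proposition 1.** *Under the hypotheses of Cor. 1, let $\varphi$ be quantifier-free and let $\mathsf{opt}_t(\varphi)$ be attained. Then one can compute a satisfiable quantifier-free formula $\psi$ all of whose models are optimal models of $\varphi$.*

*Proof.* The required property of $\psi$ is a first-order sentence. We can therefore test all candidates in turn, provided that one exists.

Let $p\in\mathbb R^n$ be optimal. Form an algebra $\mathcal A$ as in Sec. 3.1, but over $\mathbb Q$ and from all the terms in $\varphi$ and $t$. Choose as many $g_1,\dots,g_k\in\mathcal A$ as possible that vanish at $p$ and have independent gradients there. Near $p$, they define an analytic manifold $Z$. Cramer's rule gives vector fields $X_1,\dots,X_{n-k}$, with coefficients in $\mathcal A$, that span the tangent spaces of $Z$ near $p$.

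Call $g\in\mathcal A$ *stationary* if every $X_jg$ vanishes at $p$. By maximality of $k$, every element of $\mathcal A$ that vanishes at $p$ is stationary. So if $g$ is stationary, then so is each $X_jg$, and all iterated derivatives of $g$ along the $X_j$ vanish at $p$. By analyticity, $g$ is constant on $Z$ near $p$.

It follows that every atom of $\varphi$ keeps its truth value on $Z$ near $p$, so $\varphi$ holds there. Hence $t$ has a local maximum on $Z$ at $p$. It is thus stationary, and constant on $Z$ near $p$. Take for $\psi$ the equations $g_i=0$ together with a small rational box around $p$. □

**Limits** Some tameness assumption is necessary, by a standard argument. The signature $(\exp,\sin,\cos)$ satisfies (1). Each of its existential sentences can be put in the form $\exists x\,p(x)=0$. This holds exactly when the minimum of the computable function $|p|$ on some cube $[-k,k]^n$, $k\in\mathbb N$, is zero. So the existential theory is arithmetical. The full theory defines the integers, so it is not arithmetical, and no reduction between the two exists.

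## 5. Related Work

**Optimization in SMT** Li et al. [18] and Sebastiani and Tomasi [22] treat linear objectives. From [18] we take the black-box setting and the idea of certifying behaviour at infinity by the absence of a further boundary. Bigarella et al. [4] optimize over polynomial arithmetic by incremental linearization. The procedures of [7, 13] address satisfiability with transcendental functions and are incomplete.

Gao, Avigad and Clarke [14] decide bounded sentences up to a numerical perturbation, and they also read quantifiers as maxima and minima. Their method needs no oracle. Ours needs one, but it gives exact answers for unbounded quantifiers.

**Decision Procedures with an Oracle** There are two closest results. The first is that of Macintyre and Wilkie [19], who reduce the theory of the real exponential field to its existential part through an effective form of model completeness. See [2] for recent work on this theory. Our reduction adds a time bound and covers every Pfaffian signature.

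The second is that of Gabrielov and Vorobjov [10]. They compute cylindrical decompositions of *restricted* sub-Pfaffian sets, using an oracle for consistency, in time doubly exponential in the number of variables. We allow unrestricted functions, and our bound is singly exponential for fixed alternation. On the other hand, we only decide sentences, and we output neither a decomposition nor an equivalent existential formula.

Barbagallo, Jeronimo and Sabia [1] give an oracle procedure for a class of univariate Pfaffian formulas. We know of no earlier proof of relative decidability for arbitrary Pfaffian signatures.

**Effective O-minimality** Berarducci and Servi [3], Gabrielov [9] and Binyamini [5] give effective finiteness bounds that extend to unrestricted Pfaffian functions. Binyamini, Carmon and Novikov [6] prove sharp o-minimality for exp together with the restricted sine. They also remark that the theorem of the complement, the geometric form of model completeness, appears to fail for arbitrary Pfaffian chains. Our argument does not use that theorem.

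Describing definable sets by limits of compact families is an established idea [9, 12, 26]. Thm. 1 gives a version that passes through arbitrary alternation with a single limit parameter and an explicit size bound.

**Critical Values and Growth** The convex combination in Lemma 1 is the classical optimality condition for max-min problems [8]. Representing a non-smooth function by critical values of a smooth family is borrowed from generating functions in symplectic topology [24].

Bounding growth by a tower whose height is a transcendence degree goes back to the theory of Hardy fields; see Rosenlicht [21]. Related bounds for Pfaffian functions appear in [15, 16]. We prove the form that we need, which allows singular equations and projections.

## 6. Conclusions and Future Work

For every tame signature, a complete quantifier-free solver is enough to optimize exactly and to decide the whole first-order theory. For Pfaffian signatures, the overhead is singly exponential at each fixed level of alternation. Any obstacle to deciding these theories is therefore already present in quantifier-free satisfiability.

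Three questions remain. First, our towers require exp in the signature, and we do not know whether the reduction always exists without it. Second, Prop. 1 has no time bound. Third, HORIZON lists all critical values, and we do not know whether exact optimization is possible with polynomially many queries of polynomial size, even for polynomial arithmetic.

## 7. Appendix

**Proof of Lemma 3** We first place all the derivatives of $\gamma$ in a field of transcendence degree at most $k$. We then show that faster growth would produce $k+1$ algebraically independent elements in that field.

*Step 1: A vector field.* Write $\mathcal A=\mathcal A_G$. Choose a definable curve
$$\xi(\rho)=(\rho,\gamma(\rho),z(\rho))$$
on which $P$ vanishes for large $\rho$. Composition with $\xi$ gives a homomorphism $\pi:\mathcal A\to\mathcal H$. Let $K$ be the fraction field of its image. Then $K$ has transcendence degree at most $k$ over $\mathbb R$. Since $\mathcal A$ is Noetherian, the kernel $\mathfrak p$ of $\pi$ has finitely many generators $a_1,\dots,a_s$. Note that $P\in\mathfrak p$.

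Consider the linear system over $K$
$$Y_1=1,\qquad\sum_i\pi(\partial_ia_j)\,Y_i=0\quad(1\le j\le s).$$
Differentiating $a_j\circ\xi=0$ shows that $\xi'$ is a solution in $\mathcal H$. A linear system that is solvable in an extension field is solvable in the base field. So there is a solution $Y_i=\pi(b_i)/\pi(b)$ with $b_i,b\in\mathcal A$, $b\notin\mathfrak p$ and $b_1=b$.

The vector field $X=\sum_i(b_i/b)\,\partial_i$ is analytic where $b\ne0$. It is a derivation of $\mathcal A[1/b]$, and $X\rho=1$. By construction $b\,Xa_j\in\mathfrak p$ for each $j$. By the Leibniz rule, $X$ preserves the ideal $\mathfrak p\mathcal A[1/b]$. In particular, this ideal contains $X^jP$ for every $j\ge0$.

*Step 2: The derivatives of $\gamma$ lie in $K$.* Choose $\rho_0$ so large that the following hold on $(\rho_0,\infty)$.

- Every $a_j\circ\xi$ vanishes, and $b\circ\xi$ has no zero.
- The set $\Gamma$ is a finite union of pairwise disjoint graphs of continuous functions, one of which is $\gamma$.

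The second condition is available by cell decomposition, since $\Gamma$ has empty interior.

Fix $\rho_1>\rho_0$, and let $\eta$ be the integral curve of $X$ with $\eta(\rho_1)=\xi(\rho_1)$. It is analytic, and its first coordinate is $\rho$. For every $j\ge0$,
$$(P\circ\eta)^{(j)}(\rho_1)=(X^jP)(\xi(\rho_1))=0.$$
Hence $P\circ\eta$ vanishes near $\rho_1$. The second coordinate of $\eta$ is therefore a continuous function whose graph lies in $\Gamma$ and passes through $(\rho_1,\gamma(\rho_1))$. It must equal $\gamma$ near $\rho_1$. Consequently
$$\gamma^{(j)}(\rho_1)=(X^jR)(\xi(\rho_1))\qquad\text{for all }j\ge0\text{ and }\rho_1>\rho_0.$$
As $X^jR\in\mathcal A[1/b]$, the field $K_0=\mathbb R(\gamma,\gamma',\gamma'',\dots)$ is contained in $K$. It is closed under differentiation.

*Step 3: Logarithmic derivatives.* All inequalities below are between germs at $+\infty$. We claim that
$$u\in\mathcal H,\ \ u\ge\exp_j,\ \ j\ge3\quad\Longrightarrow\quad\exp_{j-2}\le u'/u\le(\log u)^2.\tag{7}$$
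Put $v=\log u\in\mathcal H$, so that $v'=u'/u$. Derivatives of definable germs have limits, so the mean value theorem gives two bounds.

- Since $1/v\to0$, we have $(1/v)'\to0$, and thus $v'\le v^2$.
- Since $\sqrt v/\rho\to\infty$, we have $(\sqrt v)'\to\infty$, and thus $v'\ge\sqrt v$.

Finally, $\sqrt v\ge\exp(\exp_{j-2}/2)\ge\exp_{j-2}$. This proves (7).

*Step 4: Algebraic independence.* Suppose that the lemma fails. Since $\mathcal H$ is ordered, $\gamma>\exp_{2k+1}$. Define elements of $K_0$ by
$$\gamma_0=\gamma,\qquad\gamma_{i+1}=\gamma_i'/\gamma_i\quad(0\le i<k).$$
By (7), we have $\gamma_i\ge\exp_{2(k-i)+1}$ and $\gamma_{i+1}\le(\log\gamma_i)^2$. So each $\gamma_i$ tends to infinity, and $\log\gamma_{i+1}/\log\gamma_i\to0$.

It follows that the ratio of any two distinct monomials in $\gamma_0,\dots,\gamma_k$ tends to $0$ or to $\infty$. In a non-zero real polynomial in these germs, one monomial therefore dominates all the others. Hence these $k+1$ elements of $K$ are algebraically independent over $\mathbb R$. This contradicts the bound on the transcendence degree of $K$. □
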